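# How Far Are the Best *k* Policies from the Optimal One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$ best policies problem asks a planner for a ranked list of alternatives to the optimal policy of a Markov decision process. We study how different those alternatives can be. A theorem of Dai and Goldsmith implies that the $k$-th best policy differs from the best on at most $k-1$ states. We prove a bound that is logarithmic in $k$ and grows only like the square root of the horizon. Suppose that there are $n$ states, that the initial state is uniformly random, and that every policy terminates within $H\ge2$ expected steps from every state, as it does under discount factor $1-1/H$. Then a policy of rank at most $k$, counting ties, differs from the optimal policy on $O(\sqrt H\,\log^{5/2}H\cdot\log(nH)\log k)$ states. For other initial distributions, $n$ is replaced by the inverse of the policy's least positive visiting probability. We match the bound up to a factor polylogarithmic in $H$ whenever $n,k\ge(16H)^4$ and $\log^2n\le k\le2^{\sqrt n}$. In this range, the worst-case distance for fixed $H$ is $\Theta(\log n\log k)$.

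## 1 Introduction

A Markov decision process (MDP) [1] rarely records everything its user cares about. Dai and Goldsmith [2] therefore proposed that a planner return the $k$ best policies, so that the user can choose among them by other criteria. The value of such a list depends on how different its members are.

Dai and Goldsmith proved that each policy on their list, after the first, is one change away from an earlier one. Hence the $k$-th differs from the first on at most $k-1$ states. In their experiments the distance stayed below 20 for all $k\le100$. It varied between problems, which they attributed to how tightly the decisions of the optimal policy are coupled.

In this paper, we ask how tight the coupling can be. If the decisions do not interact, a policy that makes $d$ changes is no better than any of the $2^d$ policies that make some of those changes, so $d\le\log k$. In an MDP this argument fails. Undoing one change can send the agent toward another, much more expensive change, or trap it in a costly cycle.

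Related questions have been studied. For spanning trees, Mayr and Plaxton [3] showed that the $k$-th smallest distinct weight is attained within $k-1$ swaps of any minimum tree. Aldous, Bordenave and Lelarge [4] related distance from the optimum to loss of value in a dynamic program with random data. Abel et al. [5] proposed the fraction of policies below a value threshold as a measure of learning hardness. Mansour and Singh [6] analyzed policy iteration by counting the policies obtained from subsets of improving changes. Such counting shows that a policy of rank $k$ has at most $\log k$ improvable states, but most of the states where it disagrees with the optimal policy may not be improvable. We know of no earlier bound on the distance in terms of rank that improves on $k-1$.

Our answer is that the coupling is governed by the square root of the horizon. *With a uniform initial state, a policy of rank $k$ is within about $\sqrt H\log(nH)\log k$ changes of the optimal policy.* The bound holds for all costs and any number of actions. Examples show that it is tight, up to powers of $\log H$, over the range of parameters given in Theorem 2.

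## 2 Background

### 2.1 Markov Decision Processes

An MDP has a set $\mathcal S$ of $n$ non-goal states and an absorbing, cost-free goal. Each $s\in\mathcal S$ has a finite, nonempty set of actions. Action $a$ has a real cost $C(s,a)$ and leads to $s'\in\mathcal S$ with probability $T_a(s'|s)$. With the remaining probability it leads to the goal. The initial state is drawn from a distribution $\mu$ on $\mathcal S$, which may be concentrated on one state.

A *policy* $\pi$ assigns an action to every state of $\mathcal S$. Its expected total cost from $s$ is $V_\pi(s)$, and its *value* is $v(\pi)=\mu\cdot V_\pi$. Smaller values are better.

The MDP has *horizon at most $H$* if every policy, from every state, reaches the goal in at most $H$ expected steps. We always take $H\ge2$ and write $\gamma=1-1/H$. We call the MDP *discounted* if $\sum_{s'\in\mathcal S}T_a(s'|s)\le\gamma$ for all $s,a$. Such an MDP has horizon at most $H$. The usual model with discount factor $\gamma$ takes this form when discounting is read as termination.

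Let $x_\pi(s,a)$ be the expected number of times that $\pi$ takes action $a$ at $s$. For a state or a set of states $Z$, let $x_\pi(Z)$ be the expected number of visits to $Z$, and let $P_\pi(Z)$ be the probability of at least one visit. Then
$$P_\pi(Z)\le x_\pi(Z)\le H\,P_\pi(Z).$$

Logarithms are binary unless written $\ln$. The constants in $O$ and $\Omega$ are absolute.

### 2.2 Dynamic Programming

We use the following standard facts [1]. There is a policy $\pi^*$ that is optimal from every state, even among plans that depend on the history. We reserve the term *optimal policy* for such a policy, and write $V^*=V_{\pi^*}$.

Given $f:\mathcal S\to\mathbb R$, the *reduced cost* of an action is
$$r_f(s,a)=C(s,a)+\sum_{s'\in\mathcal S}T_a(s'|s)f(s')-f(s).$$
For every policy and every initial distribution,
$$v(\pi)=\mu\cdot f+\sum_{s,a}x_\pi(s,a)\,r_f(s,a).\tag{1}$$
In particular, for $\epsilon\ge0$,
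$$r_f(s,\pi(s))\le\epsilon\ \text{ for all }s\quad\Longrightarrow\quad V_\pi\le f+\epsilon H.\tag{2}$$

When $f=V^*$, all reduced costs are nonnegative, and every state has an action of reduced cost zero. We call such actions *tight*. By (1), a policy has minimum value exactly when every action with $x_\pi(s,a)>0$ is tight.

## 3 Distance from the Optimal Policy

We first define the two quantities that we compare, and then state our results.

**Definition 1.** *The rank of a policy $\sigma$ is the number of policies $\pi$ with $v(\pi)\le v(\sigma)$. The distance $Ham(\sigma,\pi)$ is the number of states at which $\sigma$ and $\pi$ choose different actions.*

As in [2], policies that differ only at unreachable states count as different. If the $k$-th policy in a ranking is not tied with the next one, then the first $k$ policies all have rank at most $k$.

**Theorem 1.** *Let $M$ be an MDP with horizon at most $H$ and optimal policy $\pi^*$. Let $\sigma$ have rank at most $k$, where $k\ge2$. Let $0<p\le1$, and suppose that $\sigma$ visits each state with probability either zero or at least $p$. Then*
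$$Ham(\sigma,\pi^*)=O\!\left(\sqrt H\,\log^{5/2}H\cdot\log\frac Hp\cdot\log k\right).$$

The proof is in the Appendix.

Some convention on ties is needed, since all policies are tied when all costs are zero. With a uniform initial state, a natural tie-breaking rule suffices.

**Corollary 1.** *Suppose that the horizon is at most $H$, that $\mu$ is uniform, and that $k\ge2$. Every policy of rank at most $k$ is within distance*
$$O\big(\sqrt H\,\log^{5/2}H\cdot\log(nH)\cdot\log k\big)$$
*of $\pi^*$. So is each of the $k$ best policies, if ties are broken in favor of policies closer to $\pi^*$.*

*Proof.* The first claim is Theorem 1 with $p=1/n$.

For the second, add small generic positive amounts to the costs of the actions that $\pi^*$ does not use. This keeps $\pi^*$ optimal and preserves all strict comparisons of values. It also removes all ties, because every state is visited with positive probability. The first $k$ policies in the new order satisfy the bound. In the original problem, they form some complete classes of tied policies and part of one further class. Replacing that part by equally many closest members of the class cannot increase the largest distance. ∎

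**Theorem 2.** *Let $H\ge2$, and let $n,k$ be integers with $n,k\ge(16H)^4$ and $\log^2n\le k\le2^{\sqrt n}$. There is a discounted MDP with $n$ states and uniform initial distribution, with an optimal policy $\pi^*$ and a policy $\sigma$ of rank at most $k$, such that*
$$Ham(\sigma,\pi^*)=\Omega\!\left(\frac{\sqrt H}{\log^2H}\cdot\log n\cdot\log k\right).$$

In this range the two bounds differ by a factor $O(\log^{9/2}H)$, which does not depend on $n$ or $k$. We prove Theorem 2 in the next section.

A single path suggests why the square root appears. Place $\ell$ states in a line, with the goal at both ends and a uniform initial state. Moving right is free, and moving left costs 1. The policy that always moves left has value of order $\ell$, and differs from the optimal policy everywhere. Most combinations of the two policies contain a cycle of length two. Such a cycle has cost of order $H$, and it catches the agent with probability at least $2/\ell$. When $H/\ell$ is much larger than $\ell$, all these combinations are worse than always moving left.

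The proof of Theorem 1 finds the same tradeoff in every MDP. Roughly, among many states of disagreement there are always a few that some policy at least as good as $\sigma$ rarely visits. If the visits are rare enough, every choice of actions at those states is affordable, which forces the rank of $\sigma$ to be large.

## 4 Tightly Coupled Problems

### 4.1 The Construction

Set
$$\ell=\max\{1,\lfloor\sqrt{H/20}\rfloor\},\qquad K=32\ell^2.$$
Then $K\le16H$ and $\gamma^\ell\ge1-\ell/H\ge1/2$.

The MDP has $J$ *stages*. Each stage consists of $b$ paths of $\ell$ states, so it has $N=b\ell$ states. Every action leads to the goal with probability $1/H$. Otherwise, at position $z$ of a path in stage $j$:

- Action 1, which costs $K^j$, moves to position $z-1$. From position 1 it moves to the goal.
- Action 0, which is free, moves to position $z+1$. From position $\ell$ it moves to a uniformly random state of stage $j+1$, or to the goal if $j=J$.

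For now, give each state of stage $j$ initial weight $K^{-2j}$. Normalizing these weights does not change any rank. The optimal policy $\pi^*$ takes action 0 everywhere. Let $\sigma$ take action 1 everywhere, so that $Ham(\sigma,\pi^*)=Jb\ell$.

### 4.2 Counting the Better Policies

**Lemma 1.** *The rank of $\sigma$ is at most $JK^{2b}$.*

*Proof.* Let $v(\pi)\le v(\sigma)$. Call position $z$ of a path *low* if $\pi$ takes action 1 at positions $1,\dots,z$. Call it *high* if $\pi$ takes action 0 at positions $z,\dots,\ell$. Otherwise call it *trapped*.

For a state $s$ of stage $j$, let $y(s)$ be the expected cost that $\pi$ pays from $s$ before leaving its path. Note that $K^j\le V_\sigma(s)\le\ell K^j$. If $s$ is low, then $y(s)=V_\sigma(s)$. If $s$ is high, then $y(s)=0$. If $s$ is trapped, then $\ell\ge2$, so $H\ge20\ell^2$. In that case the agent is led into a cycle of length two that uses action 1, and
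$$y(s)\ge\frac{\gamma^\ell K^j}{1-\gamma^2}\ge\frac{HK^j}4\ge V_\sigma(s)+4\ell^2K^j.$$

Let $h_j$ and $t_j$ count the high and trapped states in stage $j$. Let $F_j$ be the weight that arrives at each state of stage $j$ directly from stage $j-1$, with $F_1=0$. Then
$$F_{j+1}\ge(F_j+K^{-2j})\frac{h_j}{2N},\qquad v(\pi)=\sum_j(K^{-2j}+F_j)\sum_{s\text{ in stage }j}y(s).$$
So $v(\pi)\le v(\sigma)$ implies
$$4\ell^2\sum_jK^{-j}t_j+\sum_jF_jK^j(N-h_j)\le\ell\sum_jK^{-j}h_j.\tag{3}$$

If every $h_j$ is zero, then so is every $t_j$, and $\pi=\sigma$. Otherwise choose $i$ to maximize $(2/K)^ih_i$. For $j<i$ we have
$$h_j\le(2/K)^{i-j}N\le N/2.\tag{4}$$
Thus, for $j\le i-2$,
$$F_{j+1}K^{j+1}(N-h_{j+1})\ge\frac K4K^{-j}h_j\ge\ell K^{-j}h_j.$$
Cancel these terms from the two sides of (3). The remaining terms on the right have $j\ge i-1$ and satisfy $K^{-j}h_j\le2^{i-j}K^{-i}h_i$. We obtain
$$4\ell^2\sum_jK^{-j}t_j+\sum_{j>i}F_jK^j(N-h_j)\le4\ell K^{-i}h_i.\tag{5}$$

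*Earlier stages.* Inequality (5) gives $t_j\le bK^{j-i}$. Together with (4), this gives $h_{i-r}+t_{i-r}\le b2^{-r}$ for $r\ge1$. So at most $b2^{-r}$ states of stage $i-r$ take action 0.

*Later stages.* We show by induction on $r\ge1$ that
$$F_{i+r}\ge4^{-r}K^{-2i}h_i/N\qquad\text{and}\qquad N-h_{i+r}\le b2^{-r}.$$
The first inequality holds for $r=1$. Whenever it holds, (5) gives $N-h_{i+r}\le4\ell N(4/K)^r\le b2^{-r}$. Then $h_{i+r}\ge N/2$, so $F_{i+r+1}\ge F_{i+r}/4$, and the induction continues. So at most $b2^{-r}$ states of stage $i+r$ take action 1.

*Stage $i$.* Here $\pi$ is determined by the numbers of low and high states on each path, and by its actions at the $t_i\le b$ trapped states. This leaves at most $(\ell+1)^{2b}2^b$ possibilities.

For real $0<z\le N$, an $N$-element set has at most $(eN/z)^z$ subsets of size at most $z$. The earlier stages therefore allow at most
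$$\prod_{r\ge1}(e\ell2^r)^{b2^{-r}}=(4e\ell)^b$$
possibilities, and so do the later stages. Summing over $i$, the rank is at most
$$1+J(4e\ell)^{2b}(2\ell)^{2b}2^b\le1+J(946\ell^4)^b\le JK^{2b}.\qquad∎$$

*Proof (Theorem 2).* Take
$$J=\left\lfloor\frac{\log n}{4\log K}\right\rfloor,\qquad b=\left\lfloor\frac{\log k}{4\log K}\right\rfloor.$$
Both are at least 1. For each state $s$ of stage $j$, add $2(K^{2(J-j)}-1)$ new states. Each has one free action, which leads to $s$ with probability $1/2$ and otherwise to the goal. There are now at most $bK^{2J}\le\sqrt n\cdot\sqrt n$ states. Bring the number up to $n$ by adding states with one free action that leads directly to the goal.

A uniform initial state now gives the original states weights proportional to $K^{-2j}$. By Lemma 1, the rank of $\sigma$ is at most $JK^{2b}\le(\log n)\sqrt k\le k$. Its distance from $\pi^*$ is $Jb\ell$. Since $\ell=\Omega(\sqrt H)$ and $\log K=O(\log H)$, the theorem follows. ∎

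### 4.3 Both Hypotheses Are Needed

Without a bound on the horizon, the distance $k-1$ is attained even with a uniform initial state. Take $J=b=1$ and $H=20\ell^2$. Inequality (3) forces $t_1=0$, and only $\ell+1$ policies have no trapped state. So $\sigma$ has rank at most $\ell+1$ and distance $\ell$.

Without a bound on $p$, the distance can be linear in $k$ even when $H=2$. Take $b=\ell=1$ with the original weights. Then $\sigma$ has rank at most $1024J$ and distance $J$. The same holds with a single initial state: add a state whose only action terminates with probability $1/2$ and otherwise draws a state according to the weights.

## 5 Conclusions

We have bounded how far the best $k$ policies can be from the optimal policy. First, when the horizon and the least positive visiting probability are fixed, the distance is at most logarithmic in the rank. Second, the horizon enters through its square root, up to logarithmic factors. Third, with a uniform initial state and parameters in the range of Theorem 2, the product $\sqrt H\log n\log k$ is the worst-case distance up to powers of $\log H$.

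The upper bound limits what ranking can offer a user. With a uniform initial state, a policy that changes $d$ decisions has rank exponential in $d/\sqrt H$, up to factors polylogarithmic in $nH$ in the exponent. This is a property of the list itself, so it applies to every ranking algorithm.

The correct power of $\log H$ remains open. We have not optimized the constants, and our results make no numerical prediction for the benchmarks of [2].

## Appendix

We prove Theorem 1 by dividing the states of disagreement into few groups and bounding the size of each group. We begin with a transformation due to Veinott [7].

**Lemma 2.** *It suffices to prove Theorem 1 for discounted MDPs.*

*Proof.* Let $h(s)\in[1,H]$ be the largest expected number of steps to the goal from $s$. It satisfies $h(s)\ge1+\sum_{s'}T_a(s'|s)h(s')$ for every action $a$. Define
$$T'_a(s'|s)=T_a(s'|s)\frac{h(s')}{h(s)},\qquad C'(s,a)=\frac{C(s,a)}{h(s)},\qquad\mu'(s)=\frac{\mu(s)h(s)}{\mu\cdot h}.$$
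Each row of $T'$ sums to at most $1-1/h(s)\le\gamma$. Also $V'_\pi(s)=V_\pi(s)/h(s)$ and $v'(\pi)=v(\pi)/(\mu\cdot h)$, so ranks and optimal policies are unchanged.

The probability of any finite initial path ending at $s$ is multiplied by $h(s)/(\mu\cdot h)\ge1/H$. We may therefore replace $p$ by $p/H$, which at most doubles $\log(H/p)$. ∎

From now on the MDP is discounted. Replace every cost by its reduced cost with respect to $V^*$. By (1), this subtracts the same constant from all values. Costs are now nonnegative, and the actions of $\pi^*$ are free.

Let $D$ be the set of states where $\sigma$ and $\pi^*$ disagree, and let $d=|D|$. Delete all actions that neither policy uses. This cannot increase the rank of $\sigma$. At every state, call the action of $\pi^*$ *action 0*. At states of $D$, call the action of $\sigma$ *action 1*.

Put $\theta=v(\sigma)$. The *slack* of a policy is $g(\pi)=\theta-v(\pi)$, and $\pi$ is *good* if $g(\pi)\ge0$. Following [8], a set $Z\subseteq D$ is *shattered* if every assignment of actions to $Z$ extends to a good policy. Let
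$$m=\lfloor\log k\rfloor+1.$$
There are at most $k$ good policies, so **every shattered set has fewer than $m$ states**. This is our only use of the rank.

For $U\ge0$, call $Z\subseteq D$ *$U$-safe* if every assignment to $Z$ extends to a policy $\pi$ with $V_\pi\le U$ at all states. Subsets of $U$-safe sets are $U$-safe. If $C(s,1)\le\tau$ on $Z$, then $Z$ is $H\tau$-safe, because we can use action 0 outside $Z$.

**Lemma 3.** *If $Z$ is $U$-safe and $|Z|\ge m$, then every policy $\pi$ satisfies*
$$g(\pi)<U\,P_\pi(Z)\le U\,x_\pi(Z).$$

*Proof.* Suppose that $g(\pi)\ge UP_\pi(Z)$, and fix an assignment to $Z$. Consider the plan that follows $\pi$ until it first enters $Z$, and from then on follows an extension of the assignment whose cost from every state is at most $U$. Costs are nonnegative, so this plan costs at most $v(\pi)+UP_\pi(Z)\le\theta$.

The plan is available in the MDP whose actions on $Z$ are fixed by the assignment. An optimal policy of that MDP does at least as well, and so it is good. Hence $Z$ is shattered, a contradiction. ∎

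**Definition 2.** *A set $W\subseteq D$ is a phase if there are policies $\pi^0,\pi^1$ and numbers $G,\tau>0$ such that $C(s,1)\le\tau$ on $W$ and, for $a=0,1$,*
$$\pi^a\text{ takes action }a\text{ throughout }W,\qquad g(\pi^a)\ge G,\qquad x_{\pi^a}(W)\le2H^2G/\tau.$$

The next lemma divides $D$ into phases. Like Ye's analysis of policy iteration [9], it measures progress through visit counts on a logarithmic scale.

**Lemma 4.** *Let $L=\lfloor\log(H^2/p)\rfloor+1$. Apart from at most $2m+L$ states, $D$ is a union of at most $L$ phases.*

*Proof.* Assume $d>2m$. We change $\sigma$ into $\pi^*$ one state at a time. Let $\sigma_0=\sigma$, and write $V_j=V_{\sigma_j}$ and $g_j=g(\sigma_j)$. For $0\le j<d$, let $u_j$ maximize $V_j$ among the states where $\sigma_j$ takes action 1. Put $\tau_j=V_j(u_j)$. Obtain $\sigma_{j+1}$ by switching $u_j$ to action 0.

A state where $\sigma_j$ takes action 0 has $V_j(s)\le\gamma\max V_j$. Hence $\tau_j=\max_{s\in\mathcal S}V_j(s)$. Action 0 at $u_j$ has reduced cost at most $\gamma\tau_j-\tau_j\le0$ with respect to $V_j$. By (2), $V_{j+1}\le V_j$, and therefore $V_{j+1}(u_j)\le\gamma\tau_j$. So $\tau_j$ is nonincreasing and $g_j$ is nondecreasing, with $g_0=0$.

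The policies $\sigma_j$ and $\sigma_{j+1}$ behave identically until they reach $u_j$. Thus
$$g_{j+1}-g_j=P_{\sigma_j}(u_j)\big(V_j(u_j)-V_{j+1}(u_j)\big)\ge P_{\sigma_j}(u_j)\,\tau_j/H.\tag{6}$$

For $i\ge j$ we have $C(u_i,1)\le V_j(u_i)\le\tau_j$, so $\{u_j,\dots,u_{d-1}\}$ is $H\tau_j$-safe. For $j\le d-m$, Lemma 3 gives $0\le g_j<H\tau_j$. In this range, $q_j=g_j/\tau_j$ is defined, nondecreasing, and less than $H$.

For $j\le l\le d-m$, let $W_{jl}=\{u_j,\dots,u_{l-1}\}$. The policies $\sigma_j,\dots,\sigma_l$ agree outside $W_{jl}$, so their first entries into this set have the same distribution. The probability that the first entry occurs at $u_i$ is at most $P_{\sigma_i}(u_i)$. By (6), each of these policies $\pi$ satisfies
$$P_\pi(W_{jl})\le\sum_{i=j}^{l-1}\frac{H(g_{i+1}-g_i)}{\tau_i}\le Hq_l.\tag{7}$$

Lemma 3, applied to $\sigma$ and $W_{0m}$, shows that $P_\sigma(W_{0m})>0$. This probability is then at least $p$, and (7) gives $q_m\ge p/H$.

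Group the indices $m,\dots,d-m$ by the value of $\lfloor\log(q_jH/p)\rfloor$. This gives at most $L$ intervals $[j,l]$, each with $0<q_l\le2q_j$. For such an interval, take
$$\pi^1=\sigma_j,\qquad\pi^0=\sigma_l,\qquad G=g_j,\qquad\tau=\tau_j.$$
By (7), $x_{\pi^a}(W_{jl})\le H^2q_l\le2H^2G/\tau$, so $W_{jl}$ is a phase. We have omitted one state per interval and at most $m$ states at each end of the sequence. ∎

Fix a phase $W$, with $\pi^0,\pi^1,G,\tau$ as in Definition 2. Call $B\subseteq W$ *balanced* if there are $X_0,X_1>0$ such that $X_a\le x_{\pi^a}(s)\le2X_a$ for all $s\in B$ and $a=0,1$.

**Lemma 5.** *Apart from at most $4m$ states, a phase is a union of at most $\lceil\log(2H^3)\rceil^2$ balanced sets.*

*Proof.* Fix $a$. Fewer than $m$ states of $W$ have $x_{\pi^a}(s)\le G/(mH\tau)$, since $m$ such states would contradict Lemma 3 with $U=H\tau$. Fewer than $m$ have $x_{\pi^a}(s)>2H^2G/(m\tau)$, by Definition 2. The two thresholds have ratio $2H^3$. Divide the range between them into intervals of ratio at most 2, and group the remaining states by their intervals for $a=0$ and $a=1$. ∎

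To bound a balanced set, we combine policies. A *mixture* $\alpha$ gives each policy a weight $\alpha_\pi\ge0$, subject to
$$\sum_\pi\alpha_\pi\,g(\pi)\ge1.$$
The weights need not sum to one. Mixtures form a polyhedron. A policy $\pi$ of positive slack, given weight $1/g(\pi)$, is a mixture, which we denote by $\hat\pi$.

Write $x_\alpha=\sum_\pi\alpha_\pi x_\pi$. A state $s\in D$ is *split* by $\alpha$ if both $x_\alpha(s,0)$ and $x_\alpha(s,1)$ are positive.

**Lemma 6.** *Suppose that $E\subseteq D$ is $U$-safe and $|E|\ge m$. Let $\varphi:\mathbb R\to\mathbb R$ be convex and strictly increasing, and let $w_0,w_1>0$. If a mixture $\alpha$ minimizes*
$$\Phi(x_\alpha)=\sum_{s\in E}\big(w_0\varphi(x_\alpha(s,0))+w_1\varphi(x_\alpha(s,1))\big),$$
*then it splits fewer than $m$ states.*

*Proof.* The vectors $x_{\alpha'}$ of all mixtures form a convex set. By the optimality condition for convex minimization, $\Phi$ has a subgradient $\lambda$ at $x_\alpha$ such that $\lambda\cdot x_{\alpha'}\ge\lambda\cdot x_\alpha$ for all mixtures $\alpha'$. The entries of $\lambda$ are positive at states of $E$ and zero elsewhere. Lemma 3 implies $x_\alpha(E)>0$, so $\nu=\lambda\cdot x_\alpha$ is positive.

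Every policy satisfies
$$\lambda\cdot x_\pi\ge\nu\,g(\pi).\tag{8}$$
This is immediate if $g(\pi)\le0$, and otherwise follows by taking $\alpha'=\hat\pi$. Summing (8) with weights $\alpha_\pi$ gives $\nu\ge\nu\sum_\pi\alpha_\pi g(\pi)\ge\nu$. So (8) is an equality whenever $\alpha_\pi>0$.

Consider the MDP with costs $C+\lambda/\nu$. By (8), its minimum value is $\theta$, and every policy with $\alpha_\pi>0$ attains this minimum. Hence both actions at every split state are tight in this MDP.

Extend any assignment to the split states by tight actions elsewhere. The resulting policy has value $\theta$ under the costs $C+\lambda/\nu$. Its value under $C$ is at most $\theta$, so it is good. The split states are therefore shattered. ∎

**Lemma 7.** *A balanced subset $B$ of a phase has $O(m\sqrt{H\log H})$ states.*

*Proof.* Assume $|B|\ge2m$.

*Step 1: finding a safe half of $B$.* Let
$$\kappa=\max_{\pi\text{ good}}\frac{g(\pi)}{x_\pi(B)},$$
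and let $\rho$ attain the maximum. Since $B$ is $H\tau$-safe, Lemma 3 shows that the denominators are positive and that $\kappa<H\tau$. Since $g(\pi^0)>0$, we also have $\kappa>0$.

Add $\kappa$ to the cost of both actions at every state of $B$. Let $f$ be the optimal value function of this modified MDP, and let $r\ge0$ be its reduced costs with respect to $f$. The definition of $\kappa$ gives $\mu\cdot f=\theta$. Comparison with $\pi^*$ gives $f\le\kappa H$. By (1), for $a=0,1$,
$$X_a\sum_{s\in B}r(s,a)\le v(\pi^a)+\kappa x_{\pi^a}(B)-\theta\le2\kappa X_a|B|.$$
Consequently the set
$$E=\{s\in B:r(s,0)+r(s,1)\le8\kappa\}$$
has at least $|B|/2\ge m$ states.

Extend any assignment to $E$ by actions with $r=0$. By (2), its modified cost from every state is at most $\kappa H+8\kappa H$, and its original cost is no larger. So $E$ is $U$-safe for $U=9\kappa H$.

*Step 2: assigning types.* Put
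$$\beta=\frac1{2mU},\qquad\varphi(z)=\max\{z,\,2z-\beta\},\qquad A_a(\alpha)=\sum_{s\in E}\varphi(x_\alpha(s,a)).$$
For $z\ge0$ we have $z\le\varphi(z)\le2z$. Say that $s\in E$ has *type $a$* under $\alpha$ if $x_\alpha(s,a)>2\beta$ and $x_\alpha(s,1-a)=0$.

Summing Lemma 3 with the weights of a mixture gives $x_\alpha(Z)>1/U=2m\beta$ for every $m$-element set $Z\subseteq E$. So fewer than $m$ states of $E$ have $x_\alpha(s)\le2\beta$. Together with Lemma 6, this proves:

(∗) If $\alpha$ minimizes a combination of $A_0$ and $A_1$ with positive coefficients, then fewer than $2m$ states of $E$ have no type under $\alpha$.

These minima exist, because each is a feasible linear program that is bounded below.

Let $\alpha^0$ minimize $A_0+A_1$. Comparison with $\hat\rho$ gives
$$A_0(\alpha^0)+A_1(\alpha^0)\le2/\kappa.\tag{9}$$
By (∗), at least $|B|/4-m$ states have the same type under $\alpha^0$. The rest of the argument is symmetric in the two actions, so we assume that this is type 0.

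*Step 3: making action 1 cheaper.* Set
$$\delta=\sqrt{\frac{\ln H}H}\in(0,1),\qquad R=\left\lceil\frac{\ln(36H^4)}\delta\right\rceil,\qquad\omega_i=(1-\delta)^i.$$
For $1\le i\le R$, let $\alpha^i$ minimize $A_0+\omega_iA_1$.

The mixture $\widehat{\pi^1}$ has $A_0=0$ and $A_1\le4H^2/\tau$. Since $\omega_R\le1/(36H^4)$ and $\kappa<H\tau$,
$$A_0(\alpha^R)\le\frac{4H^2\omega_R}\tau\le\frac1{9H^2\tau}<\frac1U=2m\beta.$$
So fewer than $m$ states have type 0 under $\alpha^R$.

*Step 4: counting the changes of type.* For $0\le i<R$, let $e_i$ count the states that have type 0 under $\alpha^i$ and type 1 under $\alpha^{i+1}$. Write
$$\Delta_0=A_0(\alpha^i)-A_0(\alpha^{i+1}),\qquad\Delta_1=A_1(\alpha^{i+1})-A_1(\alpha^i).$$
The optimality of $\alpha^i$ gives $\Delta_0\le\omega_i\Delta_1$.

Consider the midpoint of $\alpha^i$ and $\alpha^{i+1}$, which is also a mixture. For $z>2\beta$,
$$\frac{\varphi(z)+\varphi(0)}2-\varphi(z/2)=\frac\beta2.$$
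This identity applies to action 0 at each of the $e_i$ states. By convexity of all the other terms, $A_0+\omega_{i+1}A_1$ at the midpoint is at least $\beta e_i/2$ below the average of its values at the two endpoints. It cannot be below its value at $\alpha^{i+1}$. Therefore
$$\beta e_i\le\Delta_0-\omega_{i+1}\Delta_1\le\delta\Delta_0.$$
The right side telescopes when summed over $i$. By (9),
$$\sum_{i<R}e_i\le\frac{\delta A_0(\alpha^0)}\beta\le\frac{2\delta}{\kappa\beta}=36\,\delta mH.$$

A state of type 0 under $\alpha^0$ either has type 0 under $\alpha^R$, or has no type under one of $\alpha^1,\dots,\alpha^R$, or is counted by some $e_i$. Hence
$$|B|/4-m\le m+2mR+36\,\delta mH.$$
Both $R$ and $\delta H$ are $O(\sqrt{H\log H})$, which proves the lemma. ∎

*Proof (Theorem 1).* By Lemma 2, we may assume that the MDP is discounted. By Lemmas 5 and 7, each phase has $O(m\sqrt H\log^{5/2}H)$ states. By Lemma 4,
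$$Ham(\sigma,\pi^*)\le2m+L+L\cdot O\big(m\sqrt H\log^{5/2}H\big).$$
Since $m=O(\log k)$ and $L=O(\log(H/p))$, this is the claimed bound. ∎
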